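# Bivariate piecewise linear functions: The sharp constant for independent branching formulations on large grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huchette and Vielma showed that a piecewise linear function on any triangulation of a $d_1\times d_2$ grid has an ideal independent branching formulation with $\lceil\log_2 d_1\rceil+\lceil\log_2 d_2\rceil+6$ binary variables. We prove that $\lceil\log_2(d_1d_2)\rceil+3$ variables suffice once $d_1$ and $d_2$ are large, and that the constant 3 is best possible. For grids of every size, we give an explicit formulation with the constant 5. The sharp result comes from representing the grid vertices by subcubes of a hypercube and estimating the number of points that these subcubes occupy.

## 1. Introduction

Let a rectangle be divided into $d_1\times d_2$ cells, let each cell be split along one of its diagonals, and let $f$ be a continuous function that is affine on each resulting triangle. To optimize over $f$ with mixed-integer programming (MIP), one writes its argument as a convex combination of grid vertices and forces the multipliers to be supported on a single triangle. An *independent branching* formulation does this through a list of two-way choices, each costing one binary variable and two inequalities. The length of the list is the *depth*. These formulations need no further continuous variables, and they are *ideal*: the binary variables are integral at every extreme point of the linear relaxation.

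Vielma and Nemhauser (2011) introduced the approach and obtained depth $\lceil\log_2 d_1\rceil+\lceil\log_2 d_2\rceil+c$ with $c=1$ for the Union Jack triangulation. Huchette and Vielma (2019) identified such formulations with biclique covers and obtained $c=9$ for arbitrary grid triangulations. They also showed that any binary MIP formulation of the constraint on the multipliers needs $\lceil\log_2(2d_1d_2)\rceil$ binary variables. The "6-stencil" of Huchette and Vielma (2023) then gave $c=6$. Subsequent work treats constraints with junction trees (Lyu et al. 2022) and gives heuristics for general triangulations (Dobrovoczki and Kis 2025), but we know of no improvement to the constant 6.

This paper determines the constant for large grids. Our contributions are as follows.

1. **For all grids: The constant 5.** Section 3 gives a short explicit construction of depth $\lceil\log_2 d_1\rceil+\lceil\log_2 d_2\rceil+5$ (Theorem 1).

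2. **A lower bound: The constant is at least 3.** Section 4 gives triangulations that need depth $\log_2 d_1+\log_2 d_2+3$ whenever $d_1,d_2\ge 32$ are powers of two (Theorem 2).

3. **For large grids: The constant is exactly 3.** Section 5 proves our main result (Theorem 3). If $d_1$ and $d_2$ are large, every grid triangulation has a formulation of depth
$$\lceil\log_2(7.98\,d_1d_2)\rceil\le\lceil\log_2(d_1d_2)\rceil+3 .$$
This determines the worst-case depth exactly for large powers of two, and to within one for all large sizes.

The third result is an existence theorem. It uses a hypergraph matching theorem of Delcourt and Postle (2022), and its size threshold is far beyond the grids used in computation. We do not settle whether the constant 3 suffices below that threshold.

## 2. Grid triangulations, biclique covers, and encodings

Let $V=\{0,\dots,d_1\}\times\{0,\dots,d_2\}$. A *grid triangulation* $\mathcal T$ splits each unit cell into two triangles, which we regard as subsets of $V$. A cell is *rising* if it is split from southwest to northeast, and *falling* otherwise. Two vertices are *adjacent* if they share a triangle. No four vertices are pairwise adjacent, and the neighbors of an interior vertex form an induced cycle.

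We wish to model the constraint that a vector $\lambda$ in the unit simplex $\Delta^V$ is supported on some $T\in\mathcal T$. A *biclique cover with $r$ levels* of the conflict graph is a list of pairs $(A^k,B^k)_{k=1}^r$ of disjoint subsets of $V$ with the following property: two distinct vertices are nonadjacent exactly when, for some $k$, one is in $A^k$ and the other in $B^k$.

**Proposition 1 (Huchette and Vielma 2019).** *The system*
$$\sum_{v\in A^k}\lambda_v\le y_k,\qquad \sum_{v\in B^k}\lambda_v\le 1-y_k\quad(k=1,\dots,r),\qquad(\lambda,y)\in\Delta^V\times\{0,1\}^r$$
*models this constraint if and only if $(A^k,B^k)_{k=1}^r$ is a biclique cover. In that case it is ideal.*

This system is an independent branching formulation of depth $r$. We write $\operatorname{depth}(\mathcal T)$ for the least possible $r$.

**Definition 1.** An *encoding* of length $r$ is a map $h:\mathcal T\to\{0,1\}^r$.

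- The *cube* $Q_v$ of a vertex $v$ is the smallest subcube containing $h(T)$ for all $T\ni v$.
- A coordinate *separates* $u$ and $v$ if it is identically 0 on one of their cubes and identically 1 on the other. Such a coordinate exists exactly when $Q_u\cap Q_v=\emptyset$.
- The encoding is *faithful* if all nonadjacent pairs are separated.
- Its *volume* is $|\bigcup_v Q_v|$.

The next lemma is a form of the known correspondence between biclique covers and intersection graphs of subcubes (Fishburn and Hammer 1996; see also Pinto 2013).

**Lemma 1.** *A biclique cover with $r$ levels exists if and only if a faithful encoding of length $r$ exists.*

*Proof.* Given an encoding, let $A^k$ and $B^k$ consist of the vertices on whose cubes coordinate $k$ is identically 1 and identically 0, respectively. Given a cover, set $h(T)_k=1$ exactly when $T$ meets $A^k$. ∎

We use two standard kinds of coordinates.

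*Gray codes.* A Gray code is a bijection $\{0,\dots,2^k-1\}\to\{0,1\}^k$ under which consecutive integers differ in one bit. Suppose an integer function on $\mathcal T$ takes one value or two consecutive values around each vertex. Then its Gray code separates any two vertices that do not share a value.

*Star bits.* The star bit of $U\subseteq V$ equals 1 on the triangles meeting $U$. It separates each vertex of $U$ from every vertex that is neither in $U$ nor adjacent to a member of $U$.

## 3. Formulations for grids of any size

The following construction combines periodic stars, as used by Huchette and Vielma (2019), with alternation along paths, as used in their 6-stencil.

**Theorem 1.** *Every $d_1\times d_2$ grid triangulation satisfies $\operatorname{depth}(\mathcal T)\le\lceil\log_2 d_1\rceil+\lceil\log_2 d_2\rceil+5$.*

*Proof.* The Gray codes of the two indices of a cell separate all pairs of vertices that lie in no common cell. It remains to cover the nonadjacent pair of opposite corners in each cell.

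For $k=0,1,2$, take the star bit of $U_k=\{(x,y):x\equiv k,\ y\equiv0 \pmod 3\}$. Each vertex is within $\ell_\infty$-distance one of at most one member of $U_k$. So these three bits separate every remaining pair with a vertex in a row $y\equiv0\pmod 3$.

All other pairs lie in a strip formed by two rows $3j+1$ and $3j+2$. Fix $p\in\{0,1\}$. The vertices of a strip with $x+y\equiv p\pmod 2$ form a sequence $u_0,\dots,u_{d_1}$, one in each column. Put $u_0$ in $A$. Put $u_{x+1}$ in the same set as $u_x$ if they are adjacent, and in the other of the sets $A,B$ if they are not. Do this in every strip.

Two of these vertices can be adjacent only if they are consecutive in one sequence, so no vertex of $A$ is adjacent to a vertex of $B$. The two values of $p$ give two levels that cover all remaining pairs. ∎

## 4. A lower bound on the depth

Fix a faithful encoding of length $r$. Each point of $\{0,1\}^r$ lies in at most three vertex cubes. Divide each occupied point equally among the cubes containing it, and let $\omega(v)$ be the total received by $Q_v$. Then
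$$\sum_v\omega(v)\le2^r .$$
Distinct triangles have distinct codes, since otherwise four cubes would share a point. An interior vertex of degree 4 therefore has $\omega(v)\ge4/3$. Vertices of degree 7 cost much more.

**Lemma 2.** *An interior vertex $v$ of degree 7 has $\omega(v)\ge6$.*

*Proof.* Let $S_i$, $i\in\mathbb Z_7$, be the intersections of $Q_v$ with the cubes of its neighbors, in cyclic order. These subcubes meet exactly when they are consecutive, and none equals $Q_v$. The sets $I_i=S_i\cap S_{i+1}$ are nonempty and pairwise disjoint, so $\dim Q_v\ge3$. If $\dim Q_v\ge5$, then $\omega(v)\ge32/3$.

*Dimension 3 is impossible.* Each $S_i$ has at least two points. If all are edges, the $I_i$ form a 7-cycle in a hypercube, which is bipartite. If $S_1$, say, is a facet, then the five sets $I_2,\dots,I_6$ lie in the opposite facet, which has only four points.

*Dimension 4.* Call a point of $Q_v$ *light* if it lies in no $I_i$. A light point lies in at most two vertex cubes, so four light points give $\omega(v)\ge12/3+4/2=6$. Since $I_i$ is a proper subcube of both $S_i$ and $S_{i+1}$, we have $|I_i|\le4$, and $|I_i|\le2$ unless both are facets. Up to rotation of the indices, there are three cases.

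- *$S_1$ is a facet and $S_0,S_2$ are not.* Then $S_1$ contains at least $8-2-2=4$ light points.
- *$S_1$ and $S_2$ are facets.* Then $S_0$ is not a facet, since $S_0,S_2,S_4$ are pairwise disjoint. Likewise $S_3$ is not. Each of $S_1,S_2$ contains at least $8-4-2=2$ light points, and no light point lies in both.
- *No $S_i$ is a facet.* If there are fewer than four light points, then $\sum|I_i|\ge13$, so we may assume that $I_1,\dots,I_6$ are edges. Consecutive ones are disjoint edges of a square, so all six are parallel. Their common coordinate is free in every $S_i$. Deleting it gives the configuration in dimension 3 that we have excluded. ∎

**Theorem 2.** *For all $d_1,d_2\ge2$, some $d_1\times d_2$ grid triangulation satisfies*
$$2^{\operatorname{depth}(\mathcal T)}\ge\tfrac{40}{9}(d_1-1)(d_2-1).$$
*If $d_1,d_2\ge32$ are powers of two, its depth is at least $\log_2d_1+\log_2d_2+3$.*

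*Proof.* Let the cell with southwest corner $(i,j)$ be rising exactly when $i+j\equiv c\pmod3$. An interior vertex $(x,y)$ then has degree 4 if $x+y\equiv c+1 \pmod 3$, and degree 7 otherwise. Choose $c$ so that at most a third of the interior vertices have degree 4. The average of $\omega$ over the interior vertices is then at least $\frac13\cdot\frac43+\frac23\cdot6=\frac{40}9$. The last claim follows from $\frac{40}{9}(\frac{31}{32})^2>4$. ∎

## 5. Formulations for large grids

We first allow encodings of any length and bring the volume below $8$ per cell. We then show that, on large grids, a uniform bound on the volume gives a corresponding bound on $2^{\operatorname{depth}}$.

### 5.1. Encodings from curves

Extend $\mathcal T$ to a triangulation of the plane that is horizontally periodic and contains an entire column of rising cells and an entire column of falling cells. From now on, rows and columns consist of vertices. A horizontal or vertical edge is *rising* if both of its cells are rising, and *falling* if both are falling. It is *pure* in these two cases and *mixed* otherwise.

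A *curve* is a two-way infinite simple path along edges. It defines one coordinate of an encoding, which records on which side of the curve a triangle lies. This coordinate is free on the cubes of the vertices on the curve, and it separates the vertices on its left from those on its right. A curve consisting of a whole row is a *line*.

We build curves by placing directed *strands* on edges and joining them at vertices. Put one upward strand on every vertical edge and every diagonal. Put a westward strand on every rising horizontal edge and an eastward strand on every falling horizontal edge.

The *east flank* of a vertex consists of those of its edges that lead NE, E or SE. The strands placed so far behave as follows, and the *west flank* is the mirror image.

| NE cell | SE cell | Incoming strand | Outgoing strand |
|---|---|---|---|
| rising | rising | from E | to NE |
| falling | falling | from SE | to E |
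| rising | falling | from SE | to NE |
| falling | rising | none | none |

A flank is *active* if it contains a diagonal. Each row is completed in one of two ways.

- **Ruled row.** Add the row as a line. At a vertex with exactly one active flank, join the strand from S to the flank's outgoing strand, and join the flank's incoming strand to the strand to N. At every other vertex, join S to N, and join the incoming strand of each active flank to the outgoing strand of the other.

- **Free row.** Add one eastward and one westward strand to every mixed horizontal edge. At each vertex, join S to N. If a flank has two diagonals, join them to each other. One incoming and one outgoing strand remain in each flank. Join the incoming strand of each flank to the outgoing strand of the other.

A *run* is a maximal sequence of consecutive horizontal strands in a curve other than a line. The following properties can be read from the two rules.

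- **(P1)** If a horizontal strand is joined to a horizontal or diagonal strand, then both head east or both head west.
- **(P2)** A run joined to a vertical strand heads west along rising edges or east along falling edges.
- **(P3)** Every vertex lies on a curve that meets its row only at that vertex.
- **(P4)** No curve uses two edges of one triangle.

Apart from lines, westward strands avoid falling horizontal edges and eastward strands avoid rising ones. Our extension to the plane therefore makes all runs finite. So every curve other than a line climbs through all the rows and meets each in an interval. The vertices west of that interval are on its left, and those east of it are on its right.

**Lemma 3.** *Suppose a system of curves has one upward strand on each nonhorizontal edge, has finite runs, and satisfies (P1)–(P3). Then it separates all nonadjacent vertices in equal or consecutive rows.*

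*Proof.* For two vertices in one row, apply (P3) at a vertex between them. Otherwise, by mirror symmetry, consider $u=(x,y)$ and $u'=(x',y+1)$ with $x<x'$.

Suppose some cell between these rows and columns is falling. By (P1), the curve on its diagonal meets row $y$ only east of $u$, and row $y+1$ only west of $u'$. So it separates them.

If all these cells are rising, then $x'\ge x+2$. Take the curve on the vertical edge in column $x+1$. By (P2), it has no eastward strand immediately before or after that edge. So $u$ is on its left and $u'$ is on its right. ∎

### 5.2. Two systems of curves

In **System I**, the even rows are ruled and the odd rows are free.

**Lemma 4.** *System I separates all nonadjacent vertices.*

*Proof.* By Lemma 3 and the lines, only the pairs $(x,y-1)$, $(x',y+1)$ with $y$ odd remain. By symmetry, assume $x\le x'$. The curve passing through $(x,y)$ from its east flank to its west flank enters and leaves row $y$ along westward diagonals. By (P1), it meets row $y-1$ only in columns greater than $x$, and row $y+1$ only in columns less than $x$. So it separates the pair. ∎

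For **System II**, start with all rows ruled. A *window* at an odd row $y$ is a maximal interval of at least two columns $i$ such that $b_i=(i,y)$ and $t_i=(i,y+1)$ are both surrounded by rising cells. When discussing a window, we number its columns $1,\dots,m+1$. All cells between columns $0$ and $m+2$ and between rows $y-1$ and $y+2$ are then rising. Perform the following two operations at every window.

**Cut.** Direct the line in row $y$ eastward, and delete both strands from each edge $b_0b_1,\dots,b_{m-1}b_m$. In each flank containing such an edge, the diagonal strand takes the place of the missing strand of the line, and the flank is declared inactive. Join the other strands at $b_0,\dots,b_m$ as in a ruled row.

The line is thereby broken into *pieces*, each entering and leaving row $y$ along a rising diagonal. Every vertex of the row lies on a piece, and the runs of the pieces are finite by periodicity. Properties (P1)–(P4) still hold, so Lemma 3 applies after all cuts have been made.

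**Detour.** Let $\mu$ be the curve whose westward run contains $t_{m+2},t_{m+1},\dots,t_0$. Replace its subpath $t_{m+1},t_m,\dots,t_0$ by
$$t_{m+1},\,b_m,\,b_{m-1},\dots,b_0,\,t_0 .$$

**Lemma 5.** *The curves of System II are simple, satisfy (P4), and separate all nonadjacent vertices.*

*Proof.* We first show that, after the cuts and before the detours,
$$\mu\text{ meets row }y\text{ only in columns}\ge m+2,\text{ and row }y-1\text{ only in columns}\ge m+1.\tag{1}$$
By (P1), $\mu$ enters row $y+1$ along a vertical edge or a westward diagonal, so it leaves row $y$ in a column $\ge m+2$. By (P1) and (P2), an eastward run preceding this step cannot contain the rising edge $b_{m+1}b_{m+2}$. This proves the first claim. Consequently $\mu$ leaves row $y-1$ in a column $\ge m+1$. Eastward runs in that even row use only falling edges, and its edge between columns $m$ and $m+1$ is not falling. This proves the second claim.

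Different windows modify disjoint sets of vertices, so (1) shows that the curves remain simple. A detour moves $t_1,\dots,t_m$ from $\mu$ to its right side, moves $b_0,\dots,b_m$ from its left side onto $\mu$, and changes the position of no other vertex. In particular, no separation between two vertices in even rows is lost.

The new turns of $\mu$ are E to SW at $t_{m+1}$, NE to W at $b_m$, E to N at $b_0$, and S to N or to the outgoing strand of the west flank at $t_0$. None uses two edges of a triangle, so (P4) holds.

*Pairs separated before the detours.* Such a separation can be lost only for a vertex $b_i$, $0\le i\le m$, and a vertex $u$ that was on the right of the corresponding curve $\mu$. A line separates them unless $u$ is in row $y-1$, $y$ or $y+1$. In that case $u$ is in a column $\ge m+2$.

The curve passing vertically through $b_{m+1}$ meets rows $y$ and $y+1$ only in column $m+1$. The curve passing diagonally through $b_{m+1}$ meets row $y$ only there, and row $y-1$ only in columns $\le m$. One of these two curves therefore separates $b_i$ from $u$. Neither has a westward horizontal strand in row $y+1$, so neither is detoured into row $y$, and this separation survives.

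*The remaining pairs.* By Lemma 3 and the lines, these have the form $u=(x,y-1)$, $u'=(x',y+1)$, where the line of the odd row $y$ has been cut.

If $x'\le x$, or if no cut edge lies between columns $x$ and $x'$, then by (P1) the piece through $(x,y)$ has $u$ on its right and $u'$ on its left.

Otherwise $x\le m-1$ and $x'\ge1$ in the numbering of some window. If $x'\le m$, the detoured curve $\mu$ separates the pair, by (1). If $x'>m$, use the curve through $b_{m+2},b_{m+1},b_m,t_m$ as it was before the detours. It meets row $y+1$ only at $t_m$. It enters row $y$ in a column $\ge m+2$, so the proof of (1) shows that it meets row $y-1$ only in columns $\ge m+1$. Thus it has $u$ on its left and $u'$ on its right. ∎

### 5.3. The volume of the encodings

Only finitely many curves meet the original grid, and they give a faithful encoding of $\mathcal T$. In both systems, every edge carries one or two curves. Let $\delta(v)$ be the number of edges at $v$ carrying two. Exactly $(\deg v+\delta(v))/2$ curves pass through $v$. Define
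$$w(v)=2^{(\deg v+\delta(v))/2}-4-\delta(v).$$

**Lemma 6.** *In either system, the volume is at most $\sum_{v\in V}w(v)+O(d_1+d_2)$.*

*Proof.* We count using the cubes of the extended triangulation, which contain those of $\mathcal T$. For an edge $e$, let $Q_e$ be the subcube spanned by the codes of its two triangles. It lies in the cubes of both endpoints. It has two points if $e$ carries one curve, and four if $e$ carries two.

Around a vertex, two consecutive cubes $Q_e$ meet only in the code of their common triangle, by (P4). Nonconsecutive ones are disjoint, by faithfulness. Together they therefore cover exactly $\deg v+2\delta(v)$ points of $Q_v$.

Up to boundary terms, there are $2|V|$ triangle codes and $\sum_v\delta(v)$ further points in the cubes $Q_e$. Each vertex contributes at most $|Q_v|-\deg v-2\delta(v)$ points besides these. The claim follows since $\sum_v\deg v=6|V|+O(d_1+d_2)$. ∎

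Call a vertex *straight* if its four cells are all rising or all falling. Call the other vertices of degree 6 *bent*. A horizontal edge is pure exactly when the flank containing it has one diagonal. Ruled rows have two curves on their pure edges, and free rows have two on their mixed edges. This gives Table 1.

**Table 1.** The weights $w(v)$.

| Vertex | deg. 4 | deg. 5 | straight | bent | bent | deg. 7 | deg. 8 |
|---|---|---|---|---|---|---|---|
| Pure horizontal edges | 0 | 1 | 2 | 2 | 0 | 1 | 0 |
| Weight in a ruled row | 0 | 3 | 10 | 10 | 4 | 11 | 12 |
| Weight in a free row | 2 | 3 | 4 | 4 | 10 | 11 | 26 |

At a window of System II, the cut and detour leave $\delta$ unchanged at $b_0,b_m,t_0,t_{m+1}$. They lower it from 2 to 0 at $t_1,\dots,t_m$ and $b_1,\dots,b_{m-1}$. Call a cell *full* if its four corners are straight. Then no weight increases, and the weight drops by 6 at the northwest corner of every full rising cell whose bottom row is odd.

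**Proposition 2.** *Every $d_1\times d_2$ grid triangulation has a faithful encoding whose cubes have dimension at most 5 and whose volume is at most $7.97\,d_1d_2+O(d_1+d_2)$.*

*Proof.* The dimension bound holds in both systems, since $\deg v\le8$ and $\delta(v)\le2$. Let $n_4,n_5,n_s,n_b,n_7,n_8$ count the interior vertices of each type, where $s$ and $b$ stand for straight and bent. Let $n_\square$ count the full cells. We omit terms $O(d_1+d_2)$ throughout.

We may shift the triangulation by one row, reflect it, or transpose it before applying either system. Let $\operatorname{Vol}$ be the least volume obtained. Averaging System I over the shift gives
$$\operatorname{Vol}\le n_4+3n_5+7n_s+7n_b+11n_7+19n_8.\tag{2}$$
Transposition exchanges the two kinds of bent vertices, and reflection exchanges rising and falling cells. Averaging System II over all eight choices gives
$$\operatorname{Vol}\le 3n_5+10n_s+7n_b+11n_7+12n_8-\tfrac32n_\square.\tag{3}$$

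We next claim that
$$4(n_s-n_\square)\le5(n_5+n_b+n_7).\tag{4}$$
The left side counts the straight corners of cells that are not full. Call a side of a cell *transitional* if exactly one of its ends is straight. A cell with one, two or three straight corners has at least two transitional sides. So the left side is at most twice the number of transitional edges, plus the number of cells with three straight corners.

Transitional edges are pure. A vertex of degree 4 or 8 has no pure edge, while a bent vertex or one of degree 5 or 7 has exactly two. Each vertex of these last three types is therefore an end of at most two transitional edges, and the fourth corner of at most one cell with three straight corners. This proves (4).

Combine (2) and (3) with multipliers $0.49$ and $0.51$:
$$\operatorname{Vol}\le0.49n_4+3n_5+8.53n_s+7n_b+11n_7+15.43n_8-0.765n_\square .$$
By (4), we have $0.765n_\square\ge0.56n_\square\ge0.56n_s-0.7(n_5+n_b+n_7)$. Since the average degree is 6, we may also add $3.74(2n_4+n_5-n_7-2n_8)=0$. The result is
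$$\operatorname{Vol}\le7.97n_4+7.44n_5+7.97n_s+7.7n_b+7.96n_7+7.95n_8\le7.97\,d_1d_2. \qquad ∎$$

### 5.4. From volume to depth

The encodings of Proposition 2 occupy few points of a very large hypercube. The next result, proved in Appendix A, packs such encodings almost without loss.

**Proposition 3.** *Let $0<\rho<\rho'$. Suppose that, for all $K_1,K_2$, every $K_1\times K_2$ grid triangulation has a faithful encoding with cubes of dimension at most 5 and volume at most $\rho K_1K_2+O(K_1+K_2)$. If $\min\{d_1,d_2\}$ is sufficiently large, then every $d_1\times d_2$ grid triangulation has a faithful encoding of length $\lceil\log_2(\rho'd_1d_2)\rceil$.*

Gruslys and Letzter (2016) showed that a large hypercube can be almost partitioned into copies of a fixed subgraph, and hypergraph matchings have been used for related tilings (e.g., Condon et al. 2020). The additional difficulty here is that the packed sets must be joined into one encoding of the whole grid.

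We can now prove the main result.

**Theorem 3.** *There is a constant $d_0$ such that, for all $d_1,d_2\ge d_0$,*
$$\lceil\log_2(4.4\,d_1d_2)\rceil\ \le\ \max_{\mathcal T}\operatorname{depth}(\mathcal T)\ \le\ \lceil\log_2(7.98\,d_1d_2)\rceil\ \le\ \lceil\log_2(d_1d_2)\rceil+3,$$
*where $\mathcal T$ ranges over the $d_1\times d_2$ grid triangulations. If $d_1$ and $d_2$ are also powers of two, the maximum equals $\log_2d_1+\log_2d_2+3$.*

*Proof.* The upper bound follows from Propositions 2 and 3, with $\rho=7.97$ and $\rho'=7.98$, and Lemma 1. The lower bound follows from Theorem 2, since $40/9>4.4$. For powers of two, the bounds coincide. ∎

## Appendix A. Proof of Proposition 3

We divide the grid into blocks and give each block many possible encodings, all agreeing along its boundary. We then choose encodings that do not collide, using the following result. The *codegree* of two vertices of a hypergraph is the number of edges containing both.

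**Proposition 4 (Delcourt and Postle 2022, Theorem 1.16 with no forbidden submatchings).** *For every integer $k\ge2$ and $\theta\in(0,1)$, there are $D_0$ and $\zeta>0$ such that the following holds for all $D\ge D_0$. Consider a multi-hypergraph on a disjoint union $\mathcal A\cup\mathcal B$ whose edges have size at most $k$ and contain exactly one vertex of $\mathcal A$. Suppose that degrees in $\mathcal A$ are at least $(1+D^{-\zeta})D$, degrees in $\mathcal B$ are at most $D$, and codegrees are at most $D^{1-\theta}$. Then some matching covers $\mathcal A$.*

### A.1. Blocks and two auxiliary encodings

Let $\kappa$ be a large integer, $K=2^\kappa$ and $L=\kappa^2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to\infty$, uniformly in the triangulation. We will fix $\kappa$ first and then take $d_1,d_2$ large. Put
$$R_i=\lceil\log_2d_i\rceil-\kappa,\qquad K_i=\lceil d_i/2^{R_i}\rceil,\qquad R=R_1+R_2,\qquad s=\lceil\log_2(\rho'd_1d_2)\rceil-R .$$
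Then
$$K/2<K_i\le K,\qquad s=2\kappa+O(1),\qquad 2^s\ge\rho'(K_1-1)(K_2-1).\tag{5}$$

Extend the triangulation arbitrarily to a $2^{R_1}\times2^{R_2}$ array of *blocks*, each with $K_1\times K_2$ cells. A faithful encoding of the extension restricts to one of the original grid. The *address* $z_B\in\mathbb F_2^R$ of a block $B$ consists of the Gray codes of its two indices.

The *layer* of a vertex is its distance to the boundary of a block containing it. The layer of a triangle is the least layer of a corner of its cell. Triangles at a vertex of layer $p\ge1$ have layer $p-1$ or $p$, and triangles at a vertex of layer 0 have layer 0.

**Lemma 7.** *The whole grid has an encoding $F$ of length $a=\kappa+328$, with cubes of bounded dimension, that separates any two nonadjacent vertices of layer at most 12 in a common block.*

*Proof.* Let $\xi$ and $\eta$ be the distances from the two coordinates of a vertex to $2K_1\mathbb Z$ and $2K_2\mathbb Z$. The map $(\xi,\eta)$ is an isometry from each block onto $[0,K_1]\times[0,K_2]$. For a triangle, define $\xi$ and $\eta$ as the minima over the corners of its cell. Let $F$ consist of:

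- the $\kappa$-bit Gray code of $\lfloor(\xi+\eta)/2\rfloor$;
- four bits indicating $\xi\le12$, $\xi\ge K_1-13$, $\eta\le12$ and $\eta\ge K_2-13$;
- the star bits of the $324$ residue classes of vertices modulo 18.

Take two vertices as in the statement, and suppose that the first two groups do not separate them. By the first group, their values of $\xi+\eta$ differ by at most 3. By the second, both are within distance 13 of the same side of the block. Their $\ell_\infty$-distance is thus at most 16, and the star bit of the class of either one separates them. ∎

**Lemma 8.** *Each block $B$ has an encoding $g_B$ of length $3\kappa$, with cubes of bounded dimension and volume at most $\rho K_1K_2+o(K^2)$, that separates all nonadjacent vertices outside some set $W_B$ of $o(K^2)$ vertices.*

*Proof.* Let $h$ be the encoding of $B$ assumed in Proposition 3. Divide $B$ into square tiles of side $\sigma=\lceil\kappa^{1/5}\rceil$, truncated at the boundary. Let $\Lambda$ be the linear map sending each unit vector in the code space of $h$ to an independent, uniformly random unit vector of $\mathbb F_2^\kappa$.

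Only $O(\sigma^2)$ coordinates of $h$ vary on a given tile. Call the tile *good* if they receive distinct images. This fails with probability $O(\sigma^4/\kappa)=o(1)$, so we can fix $\Lambda$ for which all but an $o(1)$ fraction of the tiles are good.

Let $g_B$ consist of $\Lambda h$ and the $\kappa$-bit Gray codes of the two tile indices. Its cubes have dimension at most 7. Let $W_B$ consist of the vertices that are not interior to a good tile. Nonadjacent vertices outside $W_B$ are separated by the Gray codes if they are in different tiles, and by $\Lambda h$ otherwise.

The $h$-cubes of vertices interior to different tiles are disjoint. Hence the $g_B$-cubes of the vertices outside $W_B$ occupy no more points than the volume of $h$. The vertices of $W_B$ add $o(K^2)$ points. ∎

### A.2. Placements of a block

Put $b=\lfloor\kappa/2\rfloor$ and $t=s-a-b=\kappa/2+O(1)$. Write the points of the target hypercube as
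$$(z,\tau,\beta,\alpha)\in\mathbb F_2^R\times\mathbb F_2^t\times\mathbb F_2^b\times\mathbb F_2^a .$$
Split $\alpha=(\alpha_1,\alpha_2)$ and $F=(F_1,F_2)$ into corresponding parts of $\kappa/2+O(1)$ bits each. Partition $\mathbb F_2^t\setminus\{0\}$ into $P_1,P_2,P_3$ with $|P_1|=|P_2|=\lfloor2^t/\kappa\rfloor$.

Among the coordinates of $z$, choose disjoint groups $G_0$ and $G_{i,c}$, for $i\in\{1,2,3\}$ and $0\ne c\in\mathbb F_2^t$, each of size $N=\lfloor R/(3\cdot2^t)\rfloor$. Let $H:\mathbb F_2^R\to\mathbb F_2^t$ be the linear map with $He_k=c$ for $k\in G_{i,c}$ and $He_k=0$ for all other $k$. As for a parity-check code, call $\tau+Hz$ the *syndrome* of a point.

A point is *local* if $\beta=0$ or its syndrome is 0. Partition the other points into *slots*:

- for syndromes in $P_1$, a slot is specified by $(z,\tau,\beta)$;
- for syndromes in $P_2$, a slot is specified by $(z,\tau,\beta,\alpha_1)$;
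- for syndromes in $P_3$, a slot is a single point.

Each block has the same number $M$ of *virtual bits*, all initially zero. They comprise $a$ bits for a copy of $F$, two markers, $3\kappa$ bits for $g_B$, $L$ padding bits, and one private bit for each vertex of the block. A *placement* of the block consists of:

- parameters $\alpha^*\in\mathbb F_2^a$, $0\ne\beta^*\in\mathbb F_2^b$, $c_i\in P_i$ for $i=1,2,3$, and $\ell\in\{1,\dots,L\}$;
- coordinates $k_i\in G_{i,\,c_{i-1}+c_i}$ for $i=1,2,3$, where $c_0=0$;
- an injection $\phi$ of the virtual bits into $G_0$.

Giving a virtual bit $j$ the value 1 means adding $e_{\phi(j)}$ to $z$. We write $\phi(x)$ for the total added by a vector $x$ of virtual bits.

To encode a triangle $T$ of layer $p$ in $B$, start from $(z_B,0,0,F(T))$ and perform steps $1,\dots,\min\{p,11\}$ of Table 2.

**Table 2.** The first eleven layers.

| Step | Action |
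|---|---|
| 1 | Set $\tau=Hz_B$. |
| 2 | Set $\beta=\beta^*$. |
| 3 | Add $e_{k_1}$ to $z$. |
| 4 | Write $F_1(T)$ into the virtual copy. |
| 5 | Set the first marker to 1. |
| 6 | Set $\alpha_1=\alpha_1^*$. |
| 7 | Add $e_{k_2}$ to $z$. |
| 8 | Write $F_2(T)$ into the virtual copy. |
| 9 | Set the second marker to 1. |
| 10 | Set $\alpha_2=\alpha_2^*$. |
| 11 | Add $e_{k_3}$ to $z$. |

Call a vertex *deep* if its layer is at least $L+13$. Call it *marked* if its layer is between 13 and $L+12$, or if it is deep and belongs to $W_B$. If $p=12+q$ with $q\ge0$, then also:

- clear the first $q$ bits of the virtual copy of $F$;
- write the first $q$ bits of $g_B(T)$ into their virtual bits;
- set the first $\min\{q,\ell\}$ padding bits to 1;
- set the private bit of each marked vertex of $T$ to 1.

Here "the first $q$ bits" means all bits if there are fewer than $q$. Around a deep vertex, the copy of $F$ is zero, $g_B$ is written in full, and exactly $\ell$ padding bits equal 1.

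**Lemma 9.** *For any choice of placements, nonadjacent vertices in a common block are separated.*

*Proof.* Let their layers be $p\le p'$. If $p'\le2$, then $\alpha=F$ around both, and Lemma 7 applies. If $p=0$ and $p'\ge3$, a bit of $\beta$ separates them. We may now assume $p\ge1$, so that all their triangles lie in one block.

Suppose $p'\le12$ and a bit of $F_1$ separates them. Around vertices of layer at most 5 we have $\alpha_1=F_1$. Around vertices of layers 5 to 12, the virtual copy holds $F_1$. In the only other case, $p\le4$ and $p'\ge6$, the first marker separates them. For $F_2$, the same argument applies with layer 9 in place of layer 5.

Suppose $p'\ge13$. If either vertex is marked, its private bit separates them. Otherwise the second vertex is deep and outside $W_B$. If $p\le12$, the first padding bit separates them. If not, both are deep and outside $W_B$, and $g_B$ separates them. ∎

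The cube of a vertex of layer at most 2 consists of local points, each having as its $z$-part the address of a block containing that vertex. For layer 0, this uses the Gray codes in the addresses.

For a vertex of layer at least 3 in $B$, every point of its cube satisfies
$$\tau=Hz_B,\qquad\beta=\beta^*,\qquad z=z_B+e_{k_1}+\dots+e_{k_i}+\phi(x)\tag{6}$$
for a unique *stage* $i\in\{0,1,2,3\}$ and *pattern* $x\in\mathbb F_2^M$. Its syndrome is $c_i$. At stage 0, we have $x=0$, so the point is local with $z=z_B$. At stage 2, we have $\alpha_1=\alpha_1^*$. At stage 3, we have $\alpha=\alpha^*$.

Say that the placement *uses* the slots containing its points of stages 1, 2 and 3. For a given placement, the stage and pattern determine the slot. In particular, distinct slots used by one placement have distinct $z$-parts.

It now suffices to choose placements that use pairwise disjoint sets of slots. Indeed, a point in the cubes of two vertices then determines a block containing both, through its address if it is local and through its slot otherwise. By Lemma 9, the two vertices are adjacent.

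### A.3. Choosing disjoint placements

Let $X_i(B,\ell)$ be the set of patterns of stage $i$. It depends only on $B$ and $\ell$. Every pattern has Hamming weight at most $J=L+O(\kappa)$. Stage 1 involves only the copy of $F_1$ and one marker, and stage 2 only the copy of $F$ and the markers. Thus
$$|X_1(B,\ell)|=O(\sqrt K),\qquad |X_2(B,\ell)|=O(K).$$

Stage 3 occurs only at vertices of layer at least 11, whose cubes have bounded dimension. Those that are not deep contribute $O(KL)$ patterns. Private bits affect only $o(K^2)$ deep vertices, so by Lemma 8 the deep vertices contribute at most $\rho K_1K_2+o(K^2)$ patterns. Each of the latter consists of $\ell$ padding ones and a remainder that does not depend on $\ell$. For uniformly random $\ell$, it has any prescribed weight with probability at most $1/L$.

Form a multi-hypergraph whose vertices are the blocks and the slots. Each placement gives one edge, consisting of its block and the slots it uses. Edge sizes are bounded in terms of $\kappa$. All blocks have the same degree $\Delta$, which is of order $N^{M+3}$ for fixed $\kappa$.

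*Degrees of slots.* Fix a slot with syndrome in $P_i$. Its degree divided by $\Delta$ is the sum, over all blocks, of the probability that a uniformly random placement uses it. Let $\pi_i$ be the probability that the parameters $\alpha^*,\beta^*,c_i$ agree with the slot. Then
$$\pi_1=O(\kappa/K),\qquad\pi_2=O(\kappa/K^{3/2}),\qquad\pi_3=(1+o(1))2^{-s}.$$

Condition on all the parameters. For a pattern of weight $j$, the offset $z-z_B$ in (6) is uniform on a set of $N^i\binom Nj$ vectors. This set depends on neither $B$ nor $\ell$. Since $z$ is fixed by the slot, each vector in the set corresponds to just one block. Therefore
$$\frac{\text{degree}}{\Delta}\le\pi_i\sum_{j=0}^J\ \max_B\ \mathbb E_\ell\,\bigl|\{x\in X_i(B,\ell):|x|=j\}\bigr| .$$
For $i=1,2$, the right side is $O(\kappa^3/\sqrt K)$. For $i=3$, by (5), it is at most
$$(1+o(1))2^{-s}(J+1)\left(\frac{\rho K_1K_2+o(K^2)}{L}+O(KL)\right)\le\frac{\rho}{\rho'}+o(1).$$
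We can therefore fix $\varepsilon>0$ and $\kappa$, independently of $d_1,d_2$, so that every slot has degree at most $D=(1-\varepsilon)\Delta$.

*Codegrees.* Two blocks have codegree zero. A block and a slot determine $k_1$, so their codegree is at most $\Delta/N$.

Two distinct slots have positive codegree only if their $z$-parts differ, say in coordinate $k$. For each block $B$, one of the two offsets from $z_B$ is zero in coordinate $k$. Condition on the parameters and on a particular pattern producing that slot. This fixes an initial segment of $k_1,k_2,k_3$ and the image under $\phi$ of the pattern's support, none of which involves $k$.

For the other slot to be used, $k$ must be one of the remaining $k_i$ or one of the remaining values of $\phi$. This has conditional probability at most $M/(N-M)$. Summing over blocks and using the degree bound for both slots, their codegree is at most $2DM/(N-M)$.

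With $\kappa$ fixed, $M$ takes only finitely many values, while $N\to\infty$ as $d_1,d_2\to\infty$. Proposition 4 thus applies with $\theta=1/(2M+6)$ for all sufficiently large $d_1,d_2$. It gives one placement for every block, with no slot used twice. The resulting encoding is faithful and has length $R+s=\lceil\log_2(\rho'd_1d_2)\rceil$. ∎
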